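# Wasserstein Covariances for Multivariate Distribution Inputs: Rigidity and Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, Gaussian and power exponential functions of the Wasserstein distance are covariances, because all distributions can be optimally coupled at once. We study what remains of this model in higher dimension. On a displacement convex family of distributions, we prove that the Gaussian kernel is a covariance for even one correlation length if and only if the family has such a simultaneous optimal coupling. This follows from a rigidity theorem that needs no smoothness or dimension assumption: a geodesic metric space on which one Gaussian kernel is positive definite is a convex subset of a Hilbert space. We then show that in dimension two or more, no nonconstant continuous function of the Wasserstein distance is a covariance on any $C^\infty$ neighbourhood of a smooth density. In contrast, on every compact regular parametric family, the power exponential kernels of exponent less than two are covariances for short correlation lengths, and fractional Brownian fields exist locally.

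## I. Introduction

Kriging predicts an unknown function by conditioning a Gaussian process on observed values [2]. When the inputs belong to a metric space, it is natural to ask that the covariance depend only on the distance. Whether such a covariance exists is a question about the geometry of the inputs.

Bachoc, Gamboa, Loubes and Venet [1] answered this question for distributions on the real line with the quadratic Wasserstein distance $W_2$ (see also [3]). They proved that $W_2^{2H}$ is a variogram for $0<H\le1$, so that

$$K_{\ell,H}(\mu,\nu)=\exp\big(-W_2^{2H}(\mu,\nu)/\ell\big)\tag{1}$$

is a covariance for all $\ell>0$. Their proof uses the quantile coupling, which is optimal for all pairs of distributions at once. They conclude by asking for kernels on the multidimensional Wasserstein space, and observe that another method would be needed.

Later work has mostly replaced $W_2$ by a Hilbertian substitute [3]–[5], or corrected indefinite kernel matrices [6]. Less is known about $W_2$ itself. Its square is not negative definite in dimension $d\ge2$ [7, Sec. 8.3], and a numerical failure of the Gaussian kernel is reported in [4]. For $d\ge3$, the theorem of Andoni, Naor and Neiman [8] implies that no power of $W_2$ is negative definite on the whole space. These results leave three options to the statistician: shorten the correlation length, restrict the inputs to smooth densities, or restrict them to a parametric family.

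The first option has also been studied for other input spaces. Feragen, Lauze and Hauberg [9] showed that a geodesic space is flat if its Gaussian kernel is positive definite for *all* correlation lengths. Feragen and Hauberg [10] then asked about restricted ranges of lengths. Failure for every length has since been obtained for spaces containing a circle [11], for closed manifolds that are not simply connected [12], and for non-Euclidean symmetric spaces, with some low-dimensional cases treated numerically [13]. These proofs use closed geodesics or harmonic analysis, as do Venet's obstructions to fractional fields [14]. Neither tool is available on a general family of distributions.

We examine the three options in turn.

1. One correlation length is as restrictive as all of them, on every geodesic space. For displacement convex families, the simultaneous coupling used in [1] is therefore necessary for the Gaussian kernel to be a covariance.
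2. Smoothness of the densities does not help, whatever continuous function of $W_2$ is used.
3. A parametric restriction does help. If $H<1$ and $\ell$ is small, (1) is a covariance on every compact regular family, in any dimension.

Section II fixes notation and recalls classical facts. Section III states the theorems and outlines their proofs. Section IV gives consequences for regression and treats Gaussian inputs as an example. The proofs are in the appendix.

## II. Generalities

*a) The Wasserstein space.* Let $\mathcal W_2(\mathbb R^d)$ be the set of probability measures on $\mathbb R^d$ with finite second moment. The squared distance $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E|X-Y|^2$ over $X\sim\mu$ and $Y\sim\nu$. A *simultaneous optimal coupling* of $\mathcal M\subset\mathcal W_2(\mathbb R^d)$ is a family of random vectors $Z_\mu\sim\mu$ such that

$$\mathbb E|Z_\mu-Z_\nu|^2=W_2^2(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal M.$$

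A *geodesic* in a metric space $(E,\varrho)$ is an isometric embedding of a compact interval. The space is *geodesic* if any two points are joined by a geodesic. We call $\mathcal M$ *displacement convex* if $(\mathcal M,W_2)$ is geodesic.

We use two facts from [15, Chs. 6 and 7]. The coupling $(X,\nabla\phi(X))$ is optimal when $\phi$ is convex. Every geodesic, parametrized on $[0,1]$, is given by the laws of $(1-t)X+tY$ for some optimal coupling $(X,Y)$.

*b) Covariance kernels.* A symmetric kernel $K$ is a covariance, or is *positive definite*, if $\sum c_ic_jK(x_i,x_j)\ge0$ for all finite families. Equivalently, $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a *feature map* $\Phi$ into a Hilbert space. A symmetric kernel $N$ with zero diagonal is *negative definite* if $\sum c_ic_jN(x_i,x_j)\le0$ whenever $\sum c_i=0$. In both cases, *nondegenerate* means that the inequality is strict for distinct points and $c\neq0$.

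The following results are classical.

- **(K1)** $N$ is negative definite if and only if it is a squared Hilbert distance, and if and only if $e^{-N/\ell}$ is positive definite for all $\ell>0$ [16].
- **(K2)** Let $G$ be continuous. If $G(|x-y|^2)$ is positive definite on $\mathbb R^m$, then $G$ has $\lfloor(m-1)/2\rfloor$ continuous derivatives on $(0,\infty)$. If this kernel is positive definite for all $m$, then $G$ is the Laplace transform of a finite positive measure on $[0,\infty)$ [17].
- **(K3)** A continuous radial kernel that is positive definite on an open ball of $\mathbb R^m$ is the restriction of a continuous radial positive definite kernel on $\mathbb R^m$ [18].

*c) Fractional index.* An $H$-fractional Brownian field on $(E,\varrho)$ is a centred Gaussian field with variogram $\varrho^{2H}$. It exists exactly when $\varrho^{2H}$ is negative definite. The *fractional index* of $E$ is the supremum of the admissible exponents $2H$, and is zero if there are none [19]. By [1], the index of $\mathcal W_2(\mathbb R)$ is 2.

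## III. Gaussian process models for multivariate distribution inputs

### A. The Gaussian kernel

**Theorem III.1.** *Let $(E,\varrho)$ be a geodesic metric space. If $e^{-\varrho^2/\ell}$ is positive definite for one $\ell>0$, then $E$ is isometric to a convex subset of a Hilbert space.*

*The same conclusion holds if $F(\varrho)$ is positive definite for some even entire function $F$, real on $\mathbb R$, with $F'<0$ on $(0,\infty)$.*

The space need not be complete, locally compact or smooth. The second statement covers, for instance, finite mixtures of Gaussian kernels. Neither condition on $F$ can be dropped: $\cos\varrho$ is a covariance on a sphere, and $e^{-\varrho}$ is a covariance on a tree.

Small balls of a Riemannian manifold are geodesic spaces. Hence a Gaussian kernel can be positive definite on an open subset of a manifold only if the curvature vanishes there. The only complete connected Riemannian manifolds with a positive definite Gaussian kernel are the Euclidean spaces.

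For distributions, we obtain a converse to the construction of [1].

**Theorem III.2.** *For a nonempty displacement convex family $\mathcal M\subset\mathcal W_2(\mathbb R^d)$, the following are equivalent.*

1. *$e^{-W_2^2/\ell}$ is a covariance on $\mathcal M$ for some $\ell>0$.*
2. *$W_2^2$ is negative definite on $\mathcal M$.*
3. *$\mathcal M$ has a simultaneous optimal coupling.*
4. *Some nonconstant continuous function of $W_2$ is a covariance on $\{\mu\otimes\eta:\mu\in\mathcal M,\ \eta\in\mathcal W_2(\mathbb R)\}$.*

By statement 4, once the inputs have one further independent coordinate with an arbitrary law, the coupling is necessary for every nonconstant continuous radial model.

### B. Nonparametric families

Let $\mu\in\mathcal W_2(\mathbb R^d)$ have a smooth positive density on some nonempty open set $U$. For $\psi\in C_c^\infty(U)$, write

$$\mu_\psi=(\mathrm{id}+\nabla\psi)_\#\mu .$$

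A set $\mathcal V\subset C_c^\infty(U)$ is *absorbing* if it contains all sufficiently small multiples of each $\psi\in C_c^\infty(U)$.

**Theorem III.3.** *Let $d\ge2$, let $\mathcal V$ be convex and absorbing, and let $\mathcal M_{\mathcal V}=\{\mu_\psi:\psi\in\mathcal V\}$. If $F$ is continuous and $F(W_2)$ is a covariance on $\mathcal M_{\mathcal V}$, then this covariance is constant. In particular, $\mathcal M_{\mathcal V}$ has fractional index zero.*

Every $C^\infty$ neighbourhood of a smooth density contains such a family. For small $U$ and $\mathcal V$, the distance $W_2$ on $\mathcal M_{\mathcal V}$ is bi-Lipschitz equivalent to a Hilbertian negative Sobolev norm [20]. The theorem therefore cannot follow from a nonembedding result such as [8].

### C. Parametric families

Let $\Theta\subset\mathbb R^k$ be open. Call an injective family $(\mu_\theta)_{\theta\in\Theta}$ *regular* if $D(\theta,\theta')=W_2^2(\mu_\theta,\mu_{\theta'})$ is $C^\infty$ and its Hessian in $\theta'$ is positive definite at $\theta'=\theta$.

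**Theorem III.4.** *Let $(\mu_\theta)$ be regular, let $\Theta_0\subset\Theta$ be compact, and let $0<H<1$. There are $\ell_0,r_0>0$ such that:*

1. *for $\ell\le\ell_0$, the kernel $K_{\ell,H}$ is a nondegenerate covariance on $\{\mu_\theta:\theta\in\Theta_0\}$;*
2. *on every subset of this family of diameter at most $r_0$, the kernel $W_2^{2H}$ is negative definite and nondegenerate.*

No flatness or coupling is required here. Theorem III.1 shows that $H=1$ must be excluded. The next result shows that compactness cannot be dropped.

**Proposition III.5.** *For $d\ge2$, no nonconstant continuous function of $W_2$ is a covariance on the set of all nondegenerate Gaussian distributions on $\mathbb R^d$. This set has fractional index zero.*

### D. Ideas of proof

Under the hypothesis of Theorem III.1, the feature map sends every geodesic $\gamma$ to a curve with an entire extension. This gives enough regularity to define tangent spaces and Hessians on $E$. The Hessian $L(t)$ of $\frac12\varrho^2(\cdot,\gamma(t))$ at $\gamma(0)$ then extends to complex $t$.

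Positive definiteness forces $-L(z)/z$ to have nonnegative imaginary part in the upper half-plane. Its only pole is at zero, so $L(z)=I-z^2S$ for a self-adjoint operator $S$. An invertibility identity gives $S=0$. Thus squared distances have the same Hessian as in a Hilbert space.

The use of the half-plane property is inspired by Lempert and Szőke's study of Jacobi fields in complex time [21]. Here it is derived from the covariance, without a manifold structure. Immersions under which all geodesics become congruent curves are classical in the theory of harmonic manifolds [22].

For Theorem III.3, perturbations with disjoint supports form a flat family of infinite dimension. Averaged second derivatives of the process along this family obey a law of large numbers, with a limit that does not depend on the directions used. We construct a distribution $\nu$ for which the second derivatives of $W_2^2(\cdot,\nu)$ do depend on the directions.

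Theorem III.4 is an application of Gårding's argument for elliptic operators. Proposition III.5 uses the failure of smoothness of the distance at a cut locus, in the spirit of [14].

## IV. Consequences for Gaussian process regression

### A. Covariance matrices

On a fixed finite design, (1) is positive definite for small $\ell$. One may also add a nugget to the diagonal. With fixed parameters, neither remedy survives an increasing sample size.

**Corollary IV.1.** *Let $\mu_1,\mu_2,\dots$ be independent random inputs with common law $\mathbb P$. Let $\mathcal I$ be a compact set of parameters $(\ell,H)\in(0,\infty)\times(0,1]$. Assume one of the following:*

- *the support of $\mathbb P$ contains a family $\mathcal M_{\mathcal V}$ as in Theorem III.3;*
- *$H=1$ on $\mathcal I$, and the support contains a displacement convex family with no simultaneous optimal coupling.*

*Then there is $c>0$ such that, almost surely, for all large $n$,*

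$$\sup_{(\ell,H)\in\mathcal I}\lambda_{\min}\big(K_{\ell,H}(\mu_i,\mu_j)\big)_{i,j\le n}\le-cn .$$

A nugget would thus have to grow linearly in $n$ for the Gaussian likelihood to be defined.

### B. An example

The nondegenerate Gaussian distributions on $\mathbb R^d$ form a Riemannian manifold for $W_2$ [23], with

$$W_2^2=|m-m'|^2+\operatorname{tr}\Big(V+V'-2\big(V^{1/2}V'V^{1/2}\big)^{1/2}\Big)$$

for means $m,m'$ and covariance matrices $V,V'$. This family is regular. By Theorem III.4, the Laplace kernel $e^{-W_2/\ell}$ is a covariance on each of its compact subsets when $\ell$ is small.

For $d\ge2$, the Gaussian kernel is not a covariance on any nonempty open subset, for any $\ell$. Indeed, let $X$ be a centred nondegenerate Gaussian vector, and let $A_1,A_2$ be noncommuting symmetric matrices close to the identity. By uniqueness of optimal couplings, a simultaneous optimal coupling of the laws of $X$, $A_1X$ and $A_2X$ would have to be $(X,A_1X,A_2X)$. The last pair is not optimal, because $A_2A_1^{-1}$ is not symmetric. Theorem III.2, applied to a small convex ball after a translation, gives the claim. This corrects the opposite assertion in [24, App. C].

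## V. Conclusion

The multidimensional question raised in [1] has different answers for different models. On displacement convex families, the Gaussian kernel is valid exactly when the one-dimensional coupling argument applies. On full neighbourhoods of smooth densities, no nonconstant continuous radial kernel is valid. On compact regular parametric families, the kernels (1) with $H<1$ can be used with the exact Wasserstein distance, provided the correlation length is short.

Our proof gives no usable numerical value for $\ell_0$ in Theorem III.4. Estimating it in terms of the dimension and curvature of the family remains open.

## Appendix: Proofs

### A. Proof of Theorem III.1

We treat a general $F$, and assume that $E$ has at least two points. Normalize $F(0)=1$ and let $\Phi:E\to\mathbb H$ be a feature map. Inner products are extended bilinearly to complex vectors. For geodesics $\gamma,\sigma$, write $\Gamma=\Phi\circ\gamma$ and $\Sigma=\Phi\circ\sigma$.

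Since $\langle\Gamma(s),\Gamma(t)\rangle=F(t-s)$, the curve $\Gamma$ is smooth and

$$\|\Gamma^{(k)}\|^2=(-1)^kF^{(2k)}(0).\tag{2}$$

Cauchy's estimates give $\|\Gamma^{(k)}\|\le C_R\,k!\,R^{-k}$ for every $R>0$. So $\Gamma$ has an entire extension, with bounds independent of $\gamma$. As $F$ is not constant, $F''(0)\ne0$. After rescaling we assume $F''(0)=-1$, and then $\Phi$ is 1-Lipschitz.

Set

$$p(z)=-F'(z)/z=-\int_0^1F''(rz)\,dr .$$

This function is even and entire, $p(0)=1$, and $p>0$ on $\mathbb R$. By (2), $p\ge1$ on the imaginary axis. The kernel $p(t-s)$ is positive definite on $\mathbb R$, since $-F''(t-s)=\langle\Gamma'(s),\Gamma'(t)\rangle$.

Write $F(z)=G(z^2/2)$. Then $G'(t^2/2)=-p(t)<0$, so $G$ has a smooth inverse $g$ near the relevant range, and

$$\tfrac12\varrho^2(x,y)=g\big(\langle\Phi(x),\Phi(y)\rangle\big).\tag{3}$$

Hence $\varrho^2(\sigma(s),\gamma(t))$ is smooth in $(s,t)$. At bounded distances, its derivatives of each order are bounded independently of the two geodesics.

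For $x\in E$, let $C_x^0$ be the set of vectors $a\Gamma'(0)$, where $a\ge0$ and $\gamma$ starts at $x$. Let $C_x$ be its closure, $T_x$ its closed linear span, and $P_x$ the orthogonal projection on $T_x$.

**Lemma A.1.** *For every geodesic $\gamma$, every $v\in T_{\gamma(s)}$ and every $z\in\mathbb C$,*

$$\langle v,\Gamma(z)\rangle=-F'(z-s)\,\langle v,\Gamma'(s)\rangle.\tag{4}$$

*Proof.* By linearity, restriction and time reversal, we may assume $s=0$ and $v=\Sigma'(0)$, where $\sigma$ and $\gamma$ both start at $x$.

The second derivative of $\frac12\varrho^2(\cdot,q)$ along a geodesic equals 1 when $q$ is the current point. By (3), it is Lipschitz in $q$. So $\varrho^2(\cdot,q)$ is uniformly convex along geodesics near $q$.

Fix a small $t>0$ and put $y=\gamma(t)$. Let $m_\varepsilon$ be a midpoint of $\sigma(\varepsilon)$ and $y$, with $m_0=\gamma(t/2)$. The function $\varrho^2(x,\cdot)+\varrho^2(\cdot,y)$ is minimal at $m_0$, and its value at $m_\varepsilon$ tends to this minimum. Uniform convexity gives $m_\varepsilon\to m_0$.

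By the triangle inequality,

$$\varrho(\sigma(\varepsilon),m_\varepsilon)-\varrho(x,m_\varepsilon)\le\varrho(\sigma(\varepsilon),y)-\varrho(x,y)\le\varrho(\sigma(\varepsilon),m_0)-\varrho(x,m_0).$$

Uniformly for $q$ near $m_0$ or $y$,

$$\varrho(\sigma(\varepsilon),q)-\varrho(x,q)=\varepsilon\,\frac{\langle v,\Phi(q)\rangle}{F'(\varrho(x,q))}+O(\varepsilon^2).$$

Thus $\alpha(t)=\langle v,\Gamma(t)\rangle/F'(t)$ satisfies $\alpha(t)=\alpha(t/2)$. Since $v\perp\Phi(x)$, its limit at zero is $-\langle v,\Gamma'(0)\rangle$. This proves (4) for small $z>0$, and analytic continuation gives the rest. ∎

Define

$$\log_xy=P_x\Phi(y)\big/p(\varrho(x,y)).$$

By (4), $\log_{\gamma(s)}\gamma(t)=(t-s)\Gamma'(s)$. By (3),

$$\frac d{ds}\,\tfrac12\varrho^2(\sigma(s),y)=-\langle\Sigma'(s),\log_{\sigma(s)}y\rangle.\tag{5}$$

**Lemma A.2.** *If $y,y'$ are within distance $r\le1$ of $x$, then*

$$\|\log_xy-\log_xy'\|^2=(1+O(r^2))\,\varrho^2(y,y').$$

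*Proof.* Take geodesics $\sigma$ from $y$ to $y'$ and $\gamma$ from $y$ to $x$. Put

$$\Delta(s,t)=\varrho^2(\sigma(s),\gamma(t)),\qquad R(s,t)=\Delta(s,t)-\|s\Sigma'(0)-t\Gamma'(0)\|^2.$$

By (5), $R$ and $\partial_sR$ vanish when $s=0$, and $R$ and $\partial_tR$ vanish when $t=0$. Since $\partial_s^2\partial_t^2R$ is bounded, $|R|+t|\partial_tR|\le Cs^2t^2$.

Now take $s,t$ with $\sigma(s)=y'$ and $\gamma(t)=x$. Formula (5) at $x$ gives $2\langle\log_xy,\log_xy'\rangle=t\,\partial_t\Delta$. Therefore

$$\|\log_xy-\log_xy'\|^2=t^2+\Delta-t\,\partial_t\Delta=s^2+R-t\,\partial_tR.\qquad∎$$

In particular, $\log_x$ is bi-Lipschitz near $x$. Short geodesics are therefore unique, and the point at a given fraction of a short geodesic is Lipschitz in each endpoint. For $v\in C_x^0$ and small $\varepsilon\geq0$, let $x(\varepsilon v)$ be the point near $x$ with logarithm $\varepsilon v$.

**Lemma A.3.** *The cone $C_x$ is convex. There is a symmetric bilinear map $B_x:T_x\times T_x\to\mathbb H$, bounded uniformly in $x$, such that for $y$ near $x$ and $v=\log_xy$,*

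$$\Phi(y)=\Phi(x)+v+\tfrac12B_x(v,v)+O(\|v\|^3).\tag{6}$$

*Moreover, $\langle B_x(v,v),\Phi(x)\rangle=-\|v\|^2$ and $P_xB_x=0$.*

*Proof.* Let $\Psi(y)=\Phi(y)-\Phi(x)-\log_xy$. For $v=a\Gamma'(0)\in C_x^0$, set $Q(v)=a^2\Gamma''(0)$. This is well defined by Lemma A.2, and Taylor's formula gives

$$\Psi(y)=\tfrac12Q(\log_xy)+O(\varrho^3(x,y)).$$

We first extend $Q$ to $C_x$. Let $y,y'$ be within a small distance $r$ of $x$, with logarithms $v,v'$. Then

$$P_x(\Phi(y)-\Phi(y'))=p(\|v\|)v-p(\|v'\|)v'=v-v'+O(r^2\|v-v'\|).$$

By Lemma A.2, this vector has norm at least $(1-Cr^2)\varrho(y,y')$. On the other hand, $\|\Phi(y)-\Phi(y')\|\le\varrho(y,y')$. Pythagoras' theorem now gives $\|\Psi(y)-\Psi(y')\|\le Cr\|v-v'\|$. Applying this to $x(\varepsilon v)$ and $x(\varepsilon v')$, with $\varepsilon\to0$, shows that $Q$ is Lipschitz on bounded subsets of $C_x^0$. So it extends continuously to $C_x$.

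Next, let $\sigma:[0,1]\to E$ be the constant speed geodesic from $y$ to $y'$. Both $\Sigma''$ and $\Psi\circ\sigma$ are $O(r^2)$, so

$$\log_x\sigma(s)=(1-s)\log_xy+s\log_xy'+O(r^2).\tag{7}$$

Take $y=x(\varepsilon v)$ and $y'=x(\varepsilon v')$. Then (7) shows that $C_x$ is convex, and that

$$2\varepsilon^{-2}\Psi(\sigma(s))\longrightarrow Q((1-s)v+sv').$$

By the definition of $\log_x$ and Lemma A.2, the $k$-th derivative of $\Psi\circ\sigma$ is $O(\varepsilon^k\|v-v'\|^k)$ for $k\geq1$. The limit is therefore a polynomial in $s$ of degree at most two, with second derivative bounded by $C\|v-v'\|^2$. By continuity, this holds for all $v,v'\in C_x$.

For $v_1,v_2,v_3\in C_x$, the map $a\mapsto Q(\sum a_iv_i)$ on $\mathbb R_+^3$ thus has degree at most two in each variable. It is a polynomial, and by homogeneity it is a quadratic form. Hence

$$B_x(v,w)=\tfrac12\big(Q(v+w)-Q(v)-Q(w)\big)$$

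extends bilinearly to $C_x-C_x$. The bound on the second derivative reads $\|B_x(v-v',v-v')\|\le C\|v-v'\|^2$, so $B_x$ extends to $T_x$.

Finally, for a unit speed geodesic starting at $x$, we have $\langle\Gamma(s),\Phi(x)\rangle=F(s)$ and $P_x\Gamma(s)=-F'(s)\Gamma'(0)$. Differentiating twice at zero and polarizing gives the last two assertions. ∎

**Second derivatives of the distance.** Fix a geodesic $\gamma$ with parameter starting at $0$, and write $T_s=T_{\gamma(s)}$ and $B_s=B_{\gamma(s)}$. For $v\in T_s$, put

$$v^\parallel=\langle v,\Gamma'(s)\rangle,\qquad v^\perp=v-v^\parallel\Gamma'(s).$$

By (4), $v^\perp$ is orthogonal to the whole curve $\Gamma$. Define a symmetric operator $L_s(z)$ on the complexification of $T_s$, and an operator $M_{st}:T_t\to T_s$, by

$$p(z-s)\,\langle L_s(z)v,v\rangle=-\langle B_s(v,v),\Gamma(z)\rangle+(F''+p)(z-s)\,(v^\parallel)^2,\tag{8}$$

$$\begin{aligned}p(t-s)\,\langle v,M_{st}w\rangle&=\langle v,w\rangle+(F''+p)(t-s)\,v^\parallel w^\parallel\\&=\langle v^\perp,w^\perp\rangle+p(t-s)\,v^\parallel w^\parallel.\end{aligned}\tag{9}$$

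The function $p(z-s)L_s(z)$ is entire in $z$, and locally bounded uniformly in $s$. By Lemma A.3, $L_s(z)=I+O(|z-s|^2)$. Also, $M_{st}^*=M_{ts}$ and $M_{ss}=I$.

Let $a,b$ be near $\gamma(s),\gamma(t)$, with logarithms $v,w$ at these points. Insert (6) in (3). At the point $F(\tau)$, where $\tau=t-s$, we have $g'=-1/p(\tau)$ and $\tau^2g''=(F''+p)(\tau)/p(\tau)^3$. Using (4), we obtain

$$\begin{aligned}\varrho^2(a,b)={}&\tau^2+2\tau(w^\parallel-v^\parallel)+\langle L_s(t)v,v\rangle-2\langle v,M_{st}w\rangle\\&+\langle L_t(s)w,w\rangle+O(\|v\|^3+\|w\|^3).\end{aligned}\tag{10}$$

The operator $M_{st}$ is invertible when $\tau$ is small. Indeed, let $x=\gamma(s)$ and $y=\gamma(t)$. Since $(F''+p)(\tau)=-\tau p'(\tau)$, the definition of $\log_x$ gives

$$M_{st}w=\frac d{d\varepsilon}\Big|_{\varepsilon=0}\log_x y(\varepsilon w),\qquad w\in C_y^0.$$

Lemma A.2, used at $x$ and at $y$, yields $\|M_{st}(w-w')\|\ge\frac12\|w-w'\|$ for $w,w'\in C_y^0$. Such differences are dense in $T_t$, because $C_y$ is a convex cone. The adjoint $M_{ts}$ is bounded below for the same reason. So $M_{st}$ is invertible, with $\|M_{st}^{-1}\|\le2$.

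Fix a sufficiently short initial piece $[0,r]$ of $\gamma$. For $0<u\le r$, set

$$J_u=uM_{0u}^{-1}:T_0\to T_u,\qquad f(z)=-L_0(z)/z .$$

**Lemma A.4.** *Let $0<u<t\le r$ and $Y=L_u(0)/u+L_u(t)/(t-u)$. Then*

$$(t-u)\,YJ_u=M_{ut}J_t,\qquad J_u^*YJ_u\,\big(f(t)-f(u)\big)=I.\tag{11}$$

*Proof.* Consider

$$N(a,o,b)=\frac{\varrho^2(a,o)}u+\frac{\varrho^2(o,b)}{t-u}-\frac{\varrho^2(a,b)}t .$$

Call a triple *aligned* if $o$ lies at fraction $u/t$ of the geodesic from $a$ to $b$. At an aligned triple, $N=0$. By (5), the first derivative of $N$ along any three geodesics issued from the triple also vanishes.

Use the logarithms $\zeta=(v,\omega,w)$ at $(\gamma(0),\gamma(u),\gamma(t))$ as coordinates. By (10),

$$N=\langle\mathcal Q\zeta,\zeta\rangle+O(\|\zeta\|^3)$$

for a bounded symmetric operator $\mathcal Q$. The first two components of $\mathcal Q\zeta$ are

$$\big(f(t)-f(u)\big)v-J_u^{-1}\omega+J_t^{-1}w,\qquad-(J_u^*)^{-1}v+Y\omega-\frac{M_{ut}w}{t-u}.\tag{12}$$

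Fix $v\in C^0_{\gamma(0)}$ and $w\in C^0_{\gamma(t)}$. The aligned triple whose endpoints have logarithms $\varepsilon v$ and $\varepsilon w$ has coordinates $\varepsilon\zeta_\varepsilon$, where $\zeta_\varepsilon=(v,\omega_\varepsilon,w)$. The vectors $\omega_\varepsilon$ are bounded, by the Lipschitz dependence of short geodesics on their endpoints.

Take any $\zeta'$ in the product of the three cones $C^0$. Join the triple $\varepsilon\zeta_\varepsilon$ to the triple $\varepsilon\zeta'$ by three geodesics, parametrized by $s\in[0,1]$. Their speeds are $O(\varepsilon)$, so $N=O(\varepsilon^2s^2)$ along them. By (7), the vector $\zeta(s)=(1-s)\zeta_\varepsilon+s\zeta'$ satisfies

$$\langle\mathcal Q\zeta(s),\zeta(s)\rangle=O(s^2+\varepsilon).$$

Taking $s=0$ and then $s=\sqrt\varepsilon$ gives $\langle\mathcal Q\zeta_\varepsilon,\zeta'\rangle\to0$. The vectors $\zeta'$ have dense span. Hence any weak limit point $(v,\omega,w)$ of $\zeta_\varepsilon$ lies in the kernel of $\mathcal Q$, and both expressions in (12) vanish there.

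Take $v=0$ and eliminate $\omega$ to get the first identity of (11). Take $w=0$ to get the second. Both extend from the cones by linearity and density. ∎

**End of the proof.** Let $\mathcal J=[r/3,2r/3]$. For $u\in\mathcal J$, define

$$A(u,z)=p(z-u)\,J_u^*\Big(\frac{z-u}u\,L_u(0)+L_u(z)\Big)J_u .$$

This function is entire in $z$, and locally bounded uniformly in $u$. Let

$$D(z',z)=\frac{f(z)-f(z')}{z-z'},$$

extended by $f'$ on the diagonal. The second identity of (11), analytic continuation in $z$, and transposition give

$$A(u,z)\,D(u,z)=D(u,z)\,A(u,z)=p(z-u)\,I\tag{13}$$

away from the poles of $f$. In particular, $A(u,t)=p(t-u)D(u,t)^{-1}$ on $\mathcal J^2$. So $A$ is continuous there, and $A(u,t)=A(t,u)$.

*The function $A$ is entire in both variables.* We use Bernstein's classical argument. Let $A_{jk}$ be the coefficients of the double Chebyshev expansion of $A$ on $\mathcal J^2$. Analyticity in the second variable gives $\|A_{jk}\|\le C_RR^{-k}$ for every $R>1$. By symmetry, $\|A_{jk}\|\le C_RR^{-(j+k)/2}$. The series thus converges locally uniformly on $\mathbb C^2$, and (13) extends to complex $u$.

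*The operator $A(\bar z,z)$ is nonnegative.* The first identity of (11) says that

$$A(u,t)=p(t-u)\,J_u^*M_{ut}J_t$$

for $u<t$ in $\mathcal J$. The same formula holds for $u=t$ by definition, and for $u>t$ by taking adjoints. By the second line of (9), the kernel $\langle\xi,A(u,t)\xi\rangle$ is positive definite on $\mathcal J$ for every $\xi\in T_0$. Taking limits of finite differences, its matrix of Taylor coefficients at an interior point $(u_0,u_0)$ is positive semidefinite. Summing the Taylor series at $(\bar z,z)$ gives $A(\bar z,z)\succeq0$.

*Identification of $f$.* Since $p(z-\bar z)\ge1$, formula (13) gives $D(\bar z,z)\succeq0$. Thus, for $\xi\in T_0$, the meromorphic function $\varphi(z)=\langle f(z)\xi,\xi\rangle$ is real on the real axis and has nonnegative imaginary part in the upper half-plane.

Such a function has no nonreal pole. By (8), every pole is a zero of $F'$, and the only real zero of $F'$ is $0$. Near zero, $\varphi(z)=-\|\xi\|^2/z+O(z)$. The measure in the Nevanlinna representation of $\varphi$ is therefore concentrated at zero, and $\varphi(z)=-\|\xi\|^2/z+bz$ for some $b\geq0$. By polarization,

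$$f(z)=-I/z+zS$$

for a bounded self-adjoint operator $S$.

Now $D(z',z)=I/(zz')+S$. By (13), this operator is invertible for all nonzero real $z,z'$. So the spectrum of $S$ is $\{0\}$. Hence $S=0$, and $L_0(z)=I$ for all $z$.

The geodesic $\gamma$ was arbitrary. By (10), for every $y\in E$, the function $\frac12\varrho^2(\cdot,y)$ has second derivative 1 along every geodesic. Integrate along a geodesic from a fixed point $x$ to a point $y'$, and use (5). This gives

$$\varrho^2(y,y')=\|\log_xy-\log_xy'\|^2 .$$

So $\log_x$ is an isometric embedding of $E$ in a Hilbert space. It maps geodesics to segments, so its image is convex. ∎

### B. Proof of Theorem III.2

The implication $1\Rightarrow2$ is Theorem III.1 with (K1). The implication $3\Rightarrow2$ holds because $\mu\mapsto Z_\mu$ is an isometric embedding in $L^2$. For $2\Rightarrow4$, note that $W_2^2$ is additive on product measures and negative definite on $\mathcal W_2(\mathbb R)$ [1], and apply (K1).

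*Proof of $2\Rightarrow3$.* Take $\mu_1,\dots,\mu_n\in\mathcal M$ and set $\bar\mu_1=\mu_1$. Let $\bar\mu_k$ be the point at fraction $1/k$ of a geodesic of $\mathcal M$ from $\bar\mu_{k-1}$ to $\mu_k$. Under an isometric embedding in a Hilbert space, $\bar\mu_k$ becomes the mean of the images of $\mu_1,\dots,\mu_k$.

Glue together, one after another, the optimal couplings that induce these geodesics. We obtain $Z_k\sim\mu_k$ such that $\bar Z_k=k^{-1}\sum_{i\le k}Z_i$ has law $\bar\mu_k$ and $(\bar Z_{k-1},Z_k)$ is optimal. In any Hilbert space,

$$\frac1n\sum_{i<j}\|a_i-a_j\|^2=\sum_{k=2}^n\frac{k-1}k\,\|a_k-\bar a_{k-1}\|^2 .$$

The right side has the same value for the $Z_i$ and for the images of the $\mu_i$. Hence

$$\sum_{i<j}\mathbb E|Z_i-Z_j|^2=\sum_{i<j}W_2^2(\mu_i,\mu_j),$$

and every pair is optimal.

The sets of simultaneous optimal couplings of finite subfamilies are thus nonempty. They are weakly compact and stable under taking marginals. By compactness there is a consistent choice, and Kolmogorov's theorem gives $(Z_\mu)_{\mu\in\mathcal M}$.

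*Proof of $4\Rightarrow1$.* Write the covariance as $G(W_2^2)$. The uniform measures on $m$ ordered real points form an open Euclidean cone of dimension $m$. So every finite Euclidean set embeds isometrically in $\mathcal W_2(\mathbb R)$. By (K2),

$$G(u)=\int e^{-\lambda u}\,d\pi(\lambda)$$

for a finite positive measure $\pi$. Since $G$ is not constant, the support of $\pi$ contains some $\lambda_0>0$.

Fix $\mu_i\in\mathcal M$ and real numbers $c_i$, and put $q(\lambda)=\sum c_ic_je^{-\lambda W_2^2(\mu_i,\mu_j)}$. The function

$$\widetilde G(u)=\sum_{i,j}c_ic_j\,G\big(W_2^2(\mu_i,\mu_j)+u\big)=\int e^{-\lambda u}q(\lambda)\,d\pi(\lambda)$$

also gives a positive definite kernel $\widetilde G(|x-y|^2)$ on every $\mathbb R^m$. By (K2) and uniqueness of Laplace transforms, $q\,d\pi$ is a positive measure. As $q$ is continuous, $q(\lambda_0)\ge0$. This is statement 1 with $\ell=1/\lambda_0$. ∎

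### C. Proof of Theorem III.3

Write the covariance as $G(W_2^2)$, with feature map $\Phi$. It suffices to show that $G$ is constant near zero. Then $\Phi$ is locally constant on the connected set $\mathcal M_{\mathcal V}$, and the assertion on the index follows from (K1). We may therefore shrink $\mathcal V$ so that $\|\nabla^2\psi\|\le1/2$ for $\psi\in\mathcal V$. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

**Flat subfamilies.** Let $\psi,\psi'\in\mathcal V$ be linear combinations of the same functions with disjoint supports. Their Hessians commute at every point. So the map $(\mathrm{id}+\nabla\psi')\circ(\mathrm{id}+\nabla\psi)^{-1}$ has a symmetric positive definite Jacobian, and is the gradient of a convex function. Hence

$$W_2(\mu_\psi,\mu_{\psi'})=\|\nabla\psi-\nabla\psi'\|_\mu.\tag{14}$$

Take disjoint balls $U_0,U_1,U_2$ with closures in $U$. Choose the following test functions, each with gradient of norm 1:

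- $\beta_1,\dots,\beta_8$, with disjoint supports in $U_0$;
- $\phi$, supported in $U_1$, with $\nabla^2\phi=\kappa\,e_1e_1^{\mathsf T}$ on a smaller ball $U_1'$, for some $\kappa>0$;
- $\psi_1,\psi_2,\dots$, supported in disjoint balls of $U_1'$ and obtained from one bump function by translation, dilation and normalization;
- $\psi_1',\psi_2',\dots$, with disjoint supports in $U_2$.

Choose $r_0>0$ such that $r_0\phi\in\mathcal V$ and $2b\cdot\beta\in\mathcal V$ for all $b\in\mathbb R^8$ with $|b|\le r_0$. By convexity, $b\cdot\beta+\varepsilon\psi\in\mathcal V$ for all such $b$, once $\varepsilon$ is small in terms of $\psi$. By (14), (K3) and (K2), the function $G$ is $C^2$ on $(0,r_0^2)$.

Suppose that $G'(r^2)\ne0$ for some $0<r<r_0$, and let $\varsigma$ be its sign. Put $\nu=\mu_{r\phi}$. Let $\varphi$ be a smooth probability density on $\mathbb R^8$, supported so close to zero that $\varsigma G'(|b|^2+r^2)>0$ on its support.

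**A law of large numbers.** For $\psi$ among the $\psi_j$ and $\psi_j'$, put

$$Z_\psi(\varepsilon)=\int\varphi(b)\,\Phi(\mu_{b\cdot\beta+\varepsilon\psi})\,db,\qquad Y_\psi=\frac{Z_\psi(\varepsilon)+Z_\psi(-\varepsilon)-2Z_\psi(0)}{\varepsilon^2}.$$

By (14), $\langle Z_\psi(\varepsilon),Z_{\tilde\psi}(\varepsilon')\rangle$ equals $\Lambda((\varepsilon-\varepsilon')^2)$ if $\psi=\tilde\psi$, and $\Lambda(\varepsilon^2+\varepsilon'^2)$ otherwise. Here

$$\Lambda(u)=\iint\varphi(b)\varphi(b')\,G(|b-b'|^2+u)\,db\,db'=\int_0^\infty G(s)\,k(s-u)\,ds,$$

where $k$ is the density of $|b-b'|^2$. In dimension 8, $k(s)$ is $s_+^3$ times a smooth function, so $\Lambda$ is $C^2$ up to zero.

As $\varepsilon\to0$, Taylor's formula shows that $\langle Y_\psi,Y_{\tilde\psi}\rangle$ tends to $12\Lambda''(0)$ if $\psi=\tilde\psi$, and to $4\Lambda''(0)$ otherwise. Consequently,

$$\lim_{\varepsilon\to0}\Big\|\frac1n\sum_{j\le n}\big(Y_{\psi_j}-Y_{\psi_j'}\big)\Big\|^2=\frac{16\Lambda''(0)}n.\tag{15}$$

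**Distances to $\nu$.** By (14),

$$W_2^2(\mu_{b\cdot\beta+\varepsilon\psi_j'},\nu)=|b|^2+r^2+\varepsilon^2.\tag{16}$$

We claim that there are $c>0$, independent of $j$, and numbers $l_j\to0$ such that, for each $j$ and uniformly in $b$,

$$W_2^2(\mu_{b\cdot\beta+\varepsilon\psi_j},\nu)\le|b|^2+r^2+l_j\varepsilon+(1-c)\varepsilon^2+o(\varepsilon^2).\tag{17}$$

Let $h$ be the density of $\mu$ on $U$. Put $v=\nabla\psi_j$, $\chi=-\partial_1\partial_2\psi_j$ and

$$w=h^{-1}(\partial_2\chi,\,-\partial_1\chi,\,0,\dots,0).$$

Since $\operatorname{div}(hw)=0$, the flow $g_\varepsilon$ of $w$ preserves $\mu$, and $\int v\cdot w\,d\mu=0$. Integration by parts gives

$$\int v_1w_1\,d\mu=\int(\partial_1\partial_2\psi_j)^2\,dz\ge c_0\|v\|_\mu\|w\|_\mu .$$

Here $c_0>0$ does not depend on $j$, by scaling and because $h$ is bounded above and below on $U_1'$. Multiply $w$ by a positive constant so that $\|w\|_\mu=\eta:=r\kappa c_0$.

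Let $T=\mathrm{id}+r\nabla\phi$. On $U_1'$ this map is affine, with linear part $A=I+r\kappa\,e_1e_1^{\mathsf T}$ and $\|A\|\le3/2$. For $z\sim\mu$, couple $z+\nabla(b\cdot\beta)(z)+\varepsilon v(z)$ with $T(g_\varepsilon z)$.

The flow preserves $\mu$ and is the identity outside $U_1'$, so

$$\int|z-T(g_\varepsilon z)|^2\,d\mu=r^2+\int(z-g_\varepsilon z)\cdot A(z-g_\varepsilon z)\,d\mu .$$

The cost of the coupling is therefore

$$|b|^2+r^2+l_j\varepsilon+\varepsilon^2\Big(1-2\int v\cdot Aw\,d\mu+\int w\cdot Aw\,d\mu\Big)+o(\varepsilon^2),$$

where $l_j=-2r\int\nabla\psi_j\cdot\nabla\phi\,d\mu$. The bracket is at most $1-2\eta^2+\frac32\eta^2$. Also, $l_j\to0$ by Bessel's inequality. This proves (17), with $c=\eta^2/2$.

**Contradiction.** As $\varepsilon\to0$, both sides of (17) tend uniformly to $|b|^2+r^2$, near which $\varsigma G$ is increasing. So (16) and (17) give

$$\limsup_{\varepsilon\to0}\ \varsigma\,\big\langle Y_{\psi_j}-Y_{\psi_j'},\Phi(\nu)\big\rangle\le-2c\int\varphi(b)\,\big|G'(|b|^2+r^2)\big|\,db+Cl_j^2 .$$

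Average over $j\le n$. As $n\to\infty$, the average of the right sides tends to a negative number. This contradicts (15) and the Cauchy–Schwarz inequality. Hence $G'=0$ on $(0,r_0^2)$. ∎

### D. Proofs for Section III-C

*Proof of Theorem III.4.* Put $s=k/2+H$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Finitely supported signed measures belong to the Sobolev space $\mathsf H^{-s}(\mathbb R^k)$.

Let $S^a$ be the class of symbols $b(z,\xi)$ that are $O(\langle\xi\rangle^a)$ together with all their derivatives. We use three standard properties of the semiclassical Weyl quantization $\mathrm{Op}_h$ [25, Chs. 4 and 8]:

- symbols in $S^a$ give bounded operators of order $a$ between Sobolev spaces, uniformly in $h$ for the semiclassical norms;
- composition of operators corresponds to multiplication of symbols, up to an error $O(h)$ in the product class;
- an elliptic symbol gives an isomorphism between these spaces for small $h$.

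We also use an elementary estimate. Suppose that $q$ is smooth off the origin, decreases rapidly with all its derivatives, and satisfies

$$|\partial^\alpha(q-q(0))(u)|\le C_\alpha|u|^{2H-|\alpha|}$$

near zero. Then $\hat q$ and all its derivatives are $O(\langle\xi\rangle^{-2s})$. To see this, subtract a smooth bump and decompose into dyadic annuli. The annulus of radius $2^{-j}\le1$ contributes $O\big(2^{-2sj}(1+2^{-j}|\xi|)^{-N}\big)$ for every $N$, and these bounds sum to $O(\langle\xi\rangle^{-2s})$.

On $\Theta_0^2$ we can write

$$D(x,y)=(x-y)\cdot A(x,y)(x-y),$$

where $A(x,y)=A(y,x)$ is a smooth, uniformly positive definite matrix function on $\mathbb R^{2k}$, equal to $I$ outside a compact set. Indeed, use Taylor's formula near the diagonal, use $D(x,y)|x-y|^{-2}I$ away from it, and combine them with a partition of unity.

For the first assertion, let $\ell=h^{2H}$ and

$$q_h(z,u)=\exp\Big(-\big(u\cdot A(z+\tfrac{hu}2,\,z-\tfrac{hu}2)\,u\big)^H\Big).$$

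The kernel of $h^k\,\mathrm{Op}_h(\hat q_h)$ is $q_h(\frac{x+y}2,\frac{x-y}h)$, which equals $K_{\ell,H}$ on $\Theta_0^2$. The elementary estimate applies uniformly to $q_h$, to $\partial_hq_h$, and to their derivatives in $z$. Thus

$$\hat q_h=\hat q_0+O(h)\quad\text{in }S^{-2s}.$$

Up to normalization and a linear change of variables, $\hat q_0(z,\cdot)$ is the isotropic $2H$-stable density. Since $H<1$, this density lies between two positive multiples of $\langle\xi\rangle^{-2s}$ [26]. Hence $B=\mathrm{Op}_h(\hat q_0^{-1/2})$ is symmetric, is an isomorphism from $L^2$ onto $\mathsf H^{-s}$ for small $h$, and satisfies

$$B\,\mathrm{Op}_h(\hat q_h)\,B=I+O(h)\quad\text{on }L^2 .$$

For small $h$, the quadratic form of $\mathrm{Op}_h(\hat q_h)$ is therefore strictly positive on $\mathsf H^{-s}\setminus\{0\}$. Evaluating it on finitely supported measures proves the first assertion.

For the second, fix $z\in\Theta_0$ and put $A_0=A(z,z)$. For $x,y$ in the unit ball with $z+hx,z+hy\in\Theta_0$,

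$$h^{-2H}D(z+hx,z+hy)^H=\big((x-y)\cdot A_0(x-y)\big)^H+hR_h(x,y),$$

where $R_h$ is defined for all $x,y$ through the matrix function $A$. After multiplication by smooth cutoffs in $x$ and $y$, the elementary estimate shows that $R_h$ is the kernel of $\mathrm{Op}_1(b)$, with $b$ bounded in $S^{-2s}$ uniformly in $z$ and $h\le1$. So its quadratic form at a measure $m$ is at most $C\|m\|^2_{\mathsf H^{-s}}$ in absolute value.

If $m$ has total mass zero, the Fourier representation of $|u|^{2H}$ gives

$$\iint\big((x-y)\cdot A_0(x-y)\big)^H\,dm(x)\,dm(y)\le-c\int\frac{|\hat m(\xi)|^2}{|\xi|^{2s}}\,d\xi\le-c'\|m\|^2_{\mathsf H^{-s}} .$$

Choose $h<c'/C$. Since $W_2$ is comparable to the Euclidean distance on $\Theta_0$, the second assertion follows. ∎

*Proof of Proposition III.5.* By continuity, a covariance $G(W_2^2)$ remains positive definite when degenerate Gaussian laws are included. Consider the laws $\mathcal N(m,xx^{\mathsf T})$ with $m,x\in\mathbb R^2\subset\mathbb R^d$. For these,

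$$W_2^2=|m-m'|^2+|x|^2+|x'|^2-2|x\cdot x'| .$$

This distance is Euclidean on the region $|x_2|<x_1$ of $\mathbb R^4$, which contains arbitrarily large balls. So $G(|\cdot|^2)$ is the Fourier transform of a finite rotation invariant measure $\pi$ on $\mathbb R^4$. By (K2), $G$ is $C^1$ on $(0,\infty)$.

Let $\varphi(m,x_1)$ be a test function supported in $\{x_1>0\}$. For small $t$, let $Z(t)$ be the integral against $\varphi$ of the feature map at $(m,x_1,t)$. Then

$$\langle Z(t),Z(t')\rangle=\int|\hat\varphi(\xi_1,\xi_2,\xi_3)|^2\,e^{i\xi_4(t-t')}\,d\pi(\xi).$$

The mean of $|\hat\varphi|^2$ on the sphere of radius $R$ in $\mathbb R^4$ is $O(R^{-3})$. Hence $\int|\hat\varphi|^2\xi_4^2\,d\pi<\infty$, and $Z$ is differentiable.

The inner product of $Z(t)$ with the feature vector of $\mathcal N(0,a^2e_2e_2^{\mathsf T})$, for $a>0$, is

$$\int\varphi(m,x_1)\,G\big(|m|^2+x_1^2+t^2+a^2-2a|t|\big)\,dm\,dx_1 .$$

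This is differentiable at $t=0$ only if $\int\varphi\,G'(|m|^2+x_1^2+a^2)=0$. As $\varphi$ and $a$ are arbitrary, $G'=0$ on $(0,\infty)$. ∎

### E. Proof of Corollary IV.1

Fix a parameter in $\mathcal I$. By Theorem III.2 or III.3, there are distinct $\nu_1,\dots,\nu_k$ in the support of $\mathbb P$, and coefficients $c_i$, for which the quadratic form of the kernel equals some $-2\eta<0$. Choose small disjoint balls around the $\nu_i$, and let $n_i$ be the number of inputs in the $i$-th ball. Give each of these inputs the weight $c_i/n_i$, and give all other inputs weight zero.

By continuity, the resulting quadratic form is at most $-\eta$, for all parameters near the chosen one. By the law of large numbers, the squared norm $\sum c_i^2/n_i$ of the weight vector is almost surely at most $C/n$ for large $n$, with $C$ deterministic. The smallest eigenvalue is then at most $-\eta n/C$. A finite cover of $\mathcal I$ completes the proof. ∎
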